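# Bi-Lipschitz Straightening of Moving Convex Sets in Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that every family of nonempty closed convex sets $K(u)\subset\mathbb R^n$ that is Lipschitz for the Hausdorff distance can be straightened once a slack variable in $\ell_2$ is added. That is, there are bijections $\Phi_u:\ell_2\to K(u)\times\ell_2$ such that $(u,w)\mapsto(u,\Phi_u(w))$ is bi-Lipschitz. The constants depend only on $n$ and on the Lipschitz constant of the family. The sets may rotate, be unbounded and change dimension. The result extends to pointwise constraints in $L_2(\Omega;\mathbb R^n)$. It converts quasi-variational inequalities with such constraints into unconstrained systems with an equivalent residual. It fails if $\mathbb R^n$ is replaced by an infinite-dimensional Hilbert space, if the slack space is finite-dimensional, or if convex sets are replaced by Lipschitz retracts.

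**Keywords:** Quasi-variational inequalities, moving sets, bi-Lipschitz maps, Lipschitz parametrization, metric regularity.

## 1 INTRODUCTION

The constraint set $K(u)$ of a quasi-variational inequality depends on the unknown. Al-Shemas [1] proved the convergence of a projection method and a Wiener-Hopf method for the model $K(u)=m(u)+K$. This model is tractable because the substitution $x\mapsto x-m(u)$ makes the set independent of $u$. Its usual generalization is a Lipschitz condition on the projections [1, 2], which already fails for simple obstacle problems [3].

We ask which moving sets can be made independent of $u$ by a well-conditioned nonlinear substitution. With slack variables in a Hilbert space, every Lipschitz moving convex set in $\mathbb R^n$ can. The substitution even removes the constraint.

Two lines of earlier work are close to this result. The parametrization theorems of Ornelas [4] and Łojasiewicz [5], see also [6, Chapter 9], represent $K(u)$ as the image of a fixed set under a jointly Lipschitz map. In general those maps are neither injective nor open. Ours is bijective, and its first component is open at a uniform linear rate.

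The second line is infinite-dimensional topology, beginning with Klee [7]. Toruńczyk [8] showed that $X\times\ell_2$ is homeomorphic to $\ell_2$ for every complete separable absolute retract $X$. For bi-Lipschitz maps, even the case $X=[0,\infty)$ was long open. Ives [9] proved it equivalent to the problem of whether the Hilbert ball and sphere are bi-Lipschitz equivalent. The recent paper [10] solves the ball-sphere problem in $c_0$ and $\ell_p$, $p\ne2$, and reports a construction of Hamad for Hilbert space. We do not claim the half-line case as new. Our theorem treats all closed convex subsets of $\mathbb R^n$ at once, with one constant and with Lipschitz dependence on the set. We also show that the bi-Lipschitz form of Toruńczyk's theorem is false for general Lipschitz retracts.

## 2 PRELIMINARIES AND FORMULATION

Let $H$ be a real Hilbert space, and let $T,A,g:H\to H$ be operators with $g$ onto. Given nonempty closed convex sets $K(u)\subset H$, consider the problem of finding $u$ such that $g(u)\in K(u)$ and

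$$\langle Tu-A(u),\,g(v)-g(u)\rangle\ge0\qquad\text{whenever } g(v)\in K(u).\tag{1}$$

We write $B(x,r)$ for a closed ball and $d_H$ for the Hausdorff distance. Metrics may take the value $+\infty$. A family $K(y)$, indexed by a metric space $Y$, is *Lipschitz* if for some $\nu$

$$d_H(K(y),K(y'))\le\nu\,d(y,y')\qquad\forall y,y'\in Y.\tag{2}$$

**Definition 2.1.** Let $Z$ be a Hilbert space. A *straightening* of a family satisfying (2), with slack space $Z$ and constant $C$, is a family of bijections $\Phi_y:Z\to K(y)\times Z$ such that

$$\|\Phi_y(w)-\Phi_{y'}(w')\|\le C\big(\|w-w'\|+\nu\,d(y,y')\big),\tag{3}$$

$$\|w-w'\|\le C\big(\|\Phi_y(w)-\Phi_{y'}(w')\|+\nu\,d(y,y')\big)\tag{4}$$

for all $y,y'\in Y$ and $w,w'\in Z$.

### SPECIAL CASES

I. If $K(u)=m(u)+K$ with $m$ Lipschitz, then (2) holds, and (1) is the problem studied in [1].

II. The condition

$$\|P_{K(u)}x-P_{K(v)}x\|\le\nu\|u-v\|\qquad\forall u,v,x\in H\tag{5}$$

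of [1, 2] implies (2), as one sees by taking $x\in K(u)$.

III. A segment rotating about its midpoint satisfies (2) but not (5). Condition (2) also allows a body to flatten or to shrink to a point.

We shall use two known results.

**Lemma 2.1.** [6, Chapter 9] *The Steiner point of a nonempty compact convex set in $\mathbb R^n$ belongs to the set and is a Lipschitz function of the set for $d_H$.*

**Lemma 2.2.** [11] *Let $S$ be the unit sphere of $\ell_2$. There are $e\in S$ and a Lipschitz map $h:[0,1]\times S\to S$ with $h(0,a)=e$ and $h(1,a)=a$ for all $a\in S$.*

**Definition 2.2.** A *space over $Y$* is a metric space with a Lipschitz map to $Y$. For two such spaces we write $X\sim X'$ over $Y$ if there is a bi-Lipschitz bijection $X\times\ell_2\to X'\times\ell_2$ that commutes with the maps to $Y$.

This is an equivalence relation. If $Y_1$ is a space over $Y$, then equivalence over $Y_1$ implies equivalence over $Y$. The graph
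$$\operatorname{gr}K=\{(y,x):x\in K(y)\}$$
is a space over $Y$, and our aim is to show that $\operatorname{gr}K\sim Y$ over $Y$.

We also use an elementary fact about *radial maps*. Let $N_1,N_2$ be positively homogeneous Lipschitz functions, each bounded below by a positive multiple of the norm. Then $x\mapsto xN_1(x)/N_2(x)$ is bi-Lipschitz, with constants depending only on these bounds, and its inverse is $x\mapsto xN_2(x)/N_1(x)$.

In proofs, $C$ denotes constants independent of the points being compared, and $\Delta$ denotes the difference between the values of a quantity at those points.

## 3 CHANGES OF VARIABLES

We develop two techniques. The first removes a sphere of variable radius. The second thickens a convex set, and is used in an induction on the dimension.

### 3.1 Removing a Sphere

Let $\mathfrak g$ be the Hilbert space of skew-adjoint Hilbert-Schmidt operators on $\ell_2$, and put $R=L_2([0,1];\mathfrak g)$. For $\xi\in R$, let $\gamma_\xi$ be the path of orthogonal operators that solves
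$$\dot\gamma=\xi\gamma,\qquad\gamma(0)=I,$$
and write $[\xi]=\gamma_\xi(1)$. This is the parallel transport map, studied for compact groups in [12]. Since $(\gamma_\zeta^{-1}\gamma_\xi)^{\cdot}=\gamma_\zeta^{-1}(\xi-\zeta)\gamma_\xi$, we have, in the operator norm,

$$\sup_t\|\gamma_\xi(t)-\gamma_\zeta(t)\|\le\|\xi-\zeta\|.\tag{6}$$

Put $\xi*b=\xi+\gamma_\xi b\gamma_\xi^{-1}$ and $\bar b=-\gamma_b^{-1}b\gamma_b$. Then $\gamma_{\xi*b}=\gamma_\xi\gamma_b$ and $\gamma_{\bar b}=\gamma_b^{-1}$. Thus $(R,*)$ is a group with identity $0$, in which $\bar b$ is the inverse of $b$. Moreover $\|\xi*b-\xi\|=\|b\|=\|\bar b\|$, and (6) gives

$$\begin{aligned}\|\xi*b-\zeta*c\|&\le(1+2\|b\|)\|\xi-\zeta\|+\|b-c\|,\\ \|\bar b-\bar c\|&\le(1+2\|b\|)\|b-c\|.\end{aligned}\tag{7}$$

**Lemma 3.1.** *There is a bounded Lipschitz map $b:S\to R$ such that $[b(a)]e=a$ for all $a\in S$.*

**Proof.** Take $h$ from Lemma 2.2. Choose $N$ such that, for every $a$, consecutive points among $h(k/N,a)$, $0\le k\le N$, are at distance at most $1$. Interpolate these points linearly and divide by the norm, which is at least $1/2$. This gives a path $c=c_a$ in $S$ from $e$ to $a$. Both $c_a(t)$ and $\dot c_a(t)$ are bounded and Lipschitz in $a$, uniformly in $t$. Define
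$$b(a)(t)x=\langle c(t),x\rangle\dot c(t)-\langle\dot c(t),x\rangle c(t).$$
Then $b$ is bounded and Lipschitz, and $b(a)c=\dot c$. Hence $\gamma_{b(a)}(t)e=c(t)$. $\square$

**Lemma 3.2.** *There is a bi-Lipschitz bijection $\Theta:\ell_2\times\ell_2\to[0,\infty)\times\ell_2$ such that the first component of $\Theta(v,\xi)$ is $\|v\|$.*

**Proof.** Identify the second factor with $\ell_2(\mathbb Z;R)$. For $j\in\mathbb Z$ put
$$r_j=2^{-j},\qquad\theta_j(s)=\min\{1,(s/r_j-1)^+\}.$$
Then $\theta_j(s)>0$ exactly when $r_j<s$, and in that case $\theta_{j+1}(s)=1$.

For $\xi=(\xi_j)$, set
$$U_j=[\xi_j/r_j],\qquad\Gamma_j=\lim_{i\to-\infty}U_iU_{i+1}\cdots U_j.$$
The limit exists in the operator norm, since $\|U_i-I\|\le2^i\|\xi_i\|$. The operators $\Gamma_j$ are orthogonal, and $\Gamma_{j+1}=\Gamma_jU_{j+1}$. By (6), $r_j\|\Delta\Gamma_j\|\le\sum_{i\le j}2^{i-j}\|\Delta\xi_i\|$. Young's inequality for convolutions gives

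$$\sum_jr_j^2\|\Delta\Gamma_j\|^2\le4\|\Delta\xi\|^2.\tag{8}$$

Define $\Theta(0,\xi)=(0,\xi)$. If $s=\|v\|>0$, define $\Theta(v,\xi)=(s,w)$ by

$$a_j=\Gamma_j^{-1}v/s,\qquad\beta_j=\theta_j(s)b(a_j),\qquad w_j=r_j\big((\xi_j/r_j)*\beta_j\big).\tag{9}$$

Since $\beta_j=0$ when $r_j\ge s$,

$$\|w-\xi\|\le Cs.\tag{10}$$

*Step 1: bijectivity.* If $r_j<s$, then (9) gives
$$[w_{j+1}/r_{j+1}]e=U_{j+1}a_{j+1}=a_j.$$
A preimage of $(s,w)$, $s>0$, must therefore be given by

$$\tilde a_j=[w_{j+1}/r_{j+1}]e,\qquad\xi_j=r_j\big((w_j/r_j)*\overline{\theta_j(s)b(\tilde a_j)}\big),\qquad v=s\Gamma_k\tilde a_k,\tag{11}$$

where $k$ is any index with $r_k<s$.

Conversely, given $(s,w)$, define $\tilde a_j$ and $\xi$ by (11). Then (10) holds, so $\xi$ is square summable. For $r_j<s$ we have
$$\tilde a_j=U_{j+1}[b(\tilde a_{j+1})]e=U_{j+1}\tilde a_{j+1}.$$
Hence $\Gamma_j\tilde a_j$ is the same unit vector for all these $j$. With $v$ as in (11), it follows that $a_j=\tilde a_j$ whenever $r_j<s$. Thus $\Theta(v,\xi)=(s,w)$.

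*Step 2: Lipschitz estimates.* Compare two points with radii $s\ge s'$. If $s'\le s/2$, then $s+s'\le3|\Delta s|\le3\|\Delta v\|$. The estimates for $\Theta$ and $\Theta^{-1}$ then follow from (10) and $\|\Delta v\|\le s+s'$.

Suppose that $s/2<s'\le s$. At most two indices have $\Delta\theta_j\ne0$, and $r_j|\Delta\theta_j|\le|\Delta s|$. Consequently

$$\sum_jr_j^2\|\Delta(\theta_jb(a_j))\|^2\le C|\Delta s|^2+C\sum_{r_j<s}r_j^2\|\Delta a_j\|^2,\tag{12}$$

and the same holds with $\tilde a_j$ in place of $a_j$. We have $\|\Delta a_j\|\le\|\Delta\Gamma_j\|+2\|\Delta v\|/s$. So (7), (8), (9) and (12) give
$$\|\Delta w\|\le C(\|\Delta\xi\|+\|\Delta v\|).$$

For the inverse, (6) gives $r_j\|\Delta\tilde a_j\|\le2\|\Delta w_{j+1}\|$. Hence (7), (11) and (12) give
$$\|\Delta\xi\|\le C(\|\Delta w\|+|\Delta s|).$$
Choose $k$ with $r_k<s'\le2r_k$. Then $s\le4r_k$, and (8) and (11) yield
$$\|\Delta v\|\le|\Delta s|+4r_k(\|\Delta\Gamma_k\|+\|\Delta\tilde a_k\|)\le C(\|\Delta w\|+|\Delta s|).\qquad\square$$

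**Lemma 3.3.** *Let $f:Y\to[0,\infty)$ be Lipschitz. Each of the following spaces is equivalent to $Y$ over $Y$:*

(i) $\{(y,v)\in Y\times\ell_2:\|v\|=f(y)\}$;

(ii) $Y\times[0,\infty)$;

(iii) $\{(y,x)\in Y\times\mathbb R:0\le x\le f(y)\}$.

**Proof.** For (i), send $(y,v,\xi)$ to $(y,w)$, where $\Theta(v,\xi)=(f(y),w)$. The inverse is $(y,w)\mapsto(y,\Theta^{-1}(f(y),w))$. Part (ii) follows from Lemma 3.2, because $\ell_2\times\ell_2$ is isometric to $\ell_2$.

By two applications of (i), the space in (iii) is equivalent to
$$\{(y,x,v_1,v_2):\|v_1\|=x,\ \|v_2\|=f(y)-x\}.$$
Omitting $x$ is a bi-Lipschitz bijection onto $\{(y,v_1,v_2):\|v_1\|+\|v_2\|=f(y)\}$. A radial map of $\ell_2\times\ell_2$ carries this onto a space of type (i). $\square$

### 3.2 Thickening Technique

We first treat sets that are uniformly thick relative to their diameter.

**Lemma 3.4.** *Let $K$ be a Lipschitz family of nonempty compact convex sets in $\mathbb R^n$, and let $D(y)=\operatorname{diam}K(y)$. Suppose that, for some $\kappa\in(0,1]$, each $K(y)$ contains a ball of radius $2\kappa D(y)$. Then $\operatorname{gr}K\sim Y$ over $Y$.*

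**Proof.** Write $K,K',D,D'$ for the values at $y,y'$, and put $\delta=d_H(K,K')$. Then $|D-D'|\le2\delta$.

We claim that the nonempty compact convex sets $K^-=\{x:B(x,\kappa D)\subset K\}$ form a Lipschitz family. Let $\delta>0$, $x\in K^-$ and $B(x_0,2\kappa D')\subset K'$. If $\sigma'$ is the support function of $K'$, then for every unit vector $p$,
$$\langle x,p\rangle+\kappa D'\le\sigma'(p)+3\delta,\qquad\langle x_0,p\rangle+\kappa D'\le\sigma'(p)-\kappa D'.$$
Thus $x+t(x_0-x)\in(K')^-$ for $t=3\delta/(3\delta+\kappa D')$. This point is within $t(D'+\delta)\le3\delta/\kappa$ of $x$, which proves the claim.

By Lemma 2.1 we may translate each set by the Steiner point of $K^-$. We can therefore assume that
$$B(0,\kappa D)\subset K\subset B(0,D).$$
For $D>0$, let $N_y$ be $D$ times the gauge of $K$. It is $1/\kappa$-Lipschitz, and $N_y(x)\ge\|x\|$. The radial maps
$$J_y(x)=xN_y(x)/\|x\|_\infty$$
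are uniformly bi-Lipschitz and carry $K$ onto $[-D,D]^n$. For $D=0$, put $J_y(0)=0$.

It remains to check the dependence on $y$. If $\max(D,D')\le4\delta$, all points of the two sets and the two cubes have norm at most $C\delta$. Otherwise $D/2\le D'\le2D$. The inclusion $K'\subset(1+\delta/(\kappa D))K$ and its counterpart then give
$$|N_y(x)-N_{y'}(x)|\le C\delta\|x\|/D.$$
So $J_y$ and $J_{y'}$ differ by at most $C\delta$ on $B(0,2\sqrt nD)$, and so do their inverses.

Hence $\operatorname{gr}K$ is bi-Lipschitz equivalent over $Y$ to the graph of $y\mapsto[-D(y),D(y)]^n$. Now apply Lemma 3.3(iii) $n$ times. $\square$

Let $(P_n)$ denote the following statement: *for every metric space $Y$ and every Lipschitz family $K$ of nonempty compact convex sets in $\mathbb R^n$, one has $\operatorname{gr}K\sim Y$ over $Y$.*

Given such a family, fix a coordinate functional $\ell$ on $\mathbb R^n$. Put $\lambda=1/(2\sqrt n)$ and $\varepsilon=1/12$, and define

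$$\rho_y(x)=\min_{\sigma=\pm1}\ \max_{z\in K(y)}\big\{\sigma\ell(z-x)-\lambda\|z-x\|\big\},\qquad x\in\mathbb R^n.\tag{13}$$

This measures how far $\ell$ can be both raised and lowered along directions transversal to its level sets. Each inner maximum is concave in $x$, being a partial maximum of a jointly concave function. Hence $\rho_y$ is concave. Also $0\le\rho_y\le\operatorname{diam}K(y)$ on $K(y)$, and

$$|\rho_y(x)-\rho_{y'}(x')|\le2\|x-x'\|+2d_H(K(y),K(y')).\tag{14}$$

The *thickening* of $K$ along $\ker\ell$ is

$$\widehat K(y)=\{x+z:\ x\in K(y),\ \ell(z)=0,\ \|z\|\le\varepsilon\rho_y(x)\}.\tag{15}$$

It is compact and convex, contains $K(y)$, and has at most twice its diameter. By (14), $\widehat K$ is a Lipschitz family and $\rho_y\ge0$ on $\widehat K(y)$.

**Lemma 3.5.** *If $n\ge2$ and $(P_{n-1})$ holds, then $\operatorname{gr}K\sim\operatorname{gr}\widehat K$ over $Y$.*

**Proof.** Put $G_y(p,q)=\|p-q\|-2\varepsilon(\rho_y(p)+\rho_y(q))$. This function is convex and symmetric in $(p,q)$. Let
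$$M=\{(y,p,q):\ p\in K(y),\ q\in\widehat K(y),\ \ell(p)=\ell(q),\ G_y(p,q)\le0\}.$$
We show that $M$ is the graph of a Lipschitz family of convex sets of dimension at most $n-1$, both over $\operatorname{gr}K$ and over $\operatorname{gr}\widehat K$.

Let $(L_0,L_1)$ be either $(K,\widehat K)$ or $(\widehat K,K)$. For $(y,p)\in\operatorname{gr}L_0$, put
$$F(y,p)=\{q\in L_1(y):\ \ell(q)=\ell(p),\ G_y(p,q)\le0\}.$$
This compact convex set contains a point $q_0$ with

$$G_y(p,q_0)\le-2\varepsilon\rho_y(p).\tag{16}$$

In the first case take $q_0=p$. In the second, write $p=x+z$ as in (15) and take $q_0=x$.

For $q\in F(y,p)$, (14) gives $|\rho_y(p)-\rho_y(q)|\le\frac13(\rho_y(p)+\rho_y(q))$. Therefore

$$\tfrac12\rho_y(p)\le\rho_y(q)\le2\rho_y(p),\qquad\|q-p\|\le\tfrac12\rho_y(p).\tag{17}$$

Now let $q\in F(y,p)$, and let $(y',p')\in\operatorname{gr}L_0$ be at distance $\delta\in(0,\infty)$ from $(y,p)$. We must find a point of $F(y',p')$ within $C\delta$ of $q$. Let $C_1$ be a sufficiently large constant.

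If $\rho_y(p)\le C_1\delta$, then $\rho_{y'}(p')\le C\delta$. By (17), every point of $F(y',p')$ will do.

Suppose that $\rho_y(p)>C_1\delta$. Choose $q_1\in L_1(y')$ with $\|q_1-q\|\le C\delta$, and put $\tau=\ell(p'-q_1)$. Then $|\tau|\le C\delta$, with constants independent of $C_1$. By (14) and (17), we can fix $C_1$ so large that
$$\rho_{y'}(q_1)>|\tau|,\qquad\rho_{y'}(p')\ge\tfrac12\rho_y(p)\ge\delta.$$
By (13), there is $z\in K(y')\subset L_1(y')$ such that $\tau\,\ell(z-q_1)\ge0$ and
$$|\ell(z-q_1)|>|\tau|+\lambda\|z-q_1\|.$$
The segment $[q_1,z]$ thus contains a point $q_2$ with $\ell(q_2)=\ell(p')$ and $\|q_2-q_1\|\le|\tau|/\lambda$. By (14), $G_{y'}(p',q_2)\le C_2\delta$ for a constant $C_2$.

Take $q_0\in F(y',p')$ as in (16). By (17), $\|q_2-q_0\|\le C\rho_{y'}(p')$. Put
$$t=\min\Big\{1,\frac{C_2\delta}{2\varepsilon\rho_{y'}(p')}\Big\},\qquad q'=q_2+t(q_0-q_2).$$
By convexity, $q'\in F(y',p')$. Also $\|q'-q\|\le C\delta$, as required.

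Thus $F(y,p)-p$ is a Lipschitz family of nonempty compact convex subsets of $\ker\ell\cong\mathbb R^{n-1}$. By $(P_{n-1})$, $M\sim\operatorname{gr}L_0$ over $\operatorname{gr}L_0$, and hence over $Y$. Using both choices of $L_0$ gives
$$\operatorname{gr}K\sim M\sim\operatorname{gr}\widehat K.\qquad\square$$

## 4 STRAIGHTENING THEOREMS

We now prove the main result, apply it to problem (1), and examine its hypotheses.

**Theorem 4.1.** *For every $n$ there is a constant $C_n$ with the following property. Every family of nonempty closed convex sets in $\mathbb R^n$ satisfying (2), over any metric space, has a straightening with slack space $\ell_2$ and constant $C_n$. The map $\Phi_y$ can be chosen to depend only on the set $K(y)$ and to satisfy*

$$\|\Phi_y(0)\|\le2\operatorname{dist}(0,K(y)).\tag{18}$$

**Proof.** *Step 1: compact sets.* We prove $(P_n)$ by induction. Lemma 3.4 with $\kappa=1/4$ gives $(P_1)$.

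Assume $(P_{n-1})$. Put $K_0=K$, and let $K_i$ be the thickening of $K_{i-1}$ along the kernel of the $i$-th coordinate functional $\ell_i$, for $1\le i\le n$. By Lemma 3.5, $\operatorname{gr}K\sim\operatorname{gr}K_n$ over $Y$. We check that Lemma 3.4 applies to $K_n$.

Fix $y$ and put $D=\operatorname{diam}K(y)$. Then $\operatorname{diam}K_n(y)\le2^nD$, and we may suppose $D>0$. Choose $p,q\in K(y)$ with $\|p-q\|=D$, and an index $i$ with $|\ell_i(p-q)|\ge D/\sqrt n$. Let $x=(p+q)/2$.

At the $i$-th thickening, testing (13) with $p$ and $q$ gives $\rho_y(x)\ge D/(4\sqrt n)$. So $K_n(y)$ contains $p$, $q$, and the disc in $x+\ker\ell_i$ with centre $x$ and radius $r=D/(48\sqrt n)$.

Every $v\in\mathbb R^n$ can be written as $v=\alpha(p-x)+z$, where
$$\ell_i(z)=0,\qquad|\alpha|\le2\sqrt n\|v\|/D,\qquad\|z\|\le2\sqrt n\|v\|.$$
If $\|v\|\le D/(98n)$, then $|\alpha|+\|z\|/r\le1$, so $x+v\in K_n(y)$. Thus $K_n(y)$ contains a ball of radius $2^{-n}\operatorname{diam}K_n(y)/(98n)$. This proves $(P_n)$.

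*Step 2: closed sets.* It suffices to treat the universal family. So let $Y$ be the space of all nonempty closed convex sets $K\subset\mathbb R^n$ with the metric $d_H$. Put $a(K)=\operatorname{dist}(0,K)$ and
$$Y_1=\{(K,s):s\ge2a(K)\}.$$

The sets $K\cap B(0,s)$ form a Lipschitz family over $Y_1$. This is the standard intersection argument of [6, Chapter 9], which we recall. Let $x\in K\cap B(0,s)$ and $\delta=d_H(K,K')+|s-s'|\in(0,\infty)$. Take $x_1\in K'$ within $\delta$ of $x$, and put $x_0=P_{K'}0$. Then $\|x_1\|\le s'+\delta$ and $\|x_0\|\le s'/2$. For $t=\delta/(\delta+s'/2)$, the point $x_1+t(x_0-x_1)$ belongs to $K'\cap B(0,s')$ and is within $4\delta$ of $x$.

The graph of this family is
$$M_1=\{(K,s,x):x\in K,\ s\ge\max(\|x\|,2a(K))\}.$$
Step 1 gives $M_1\sim Y_1$. Subtracting from $s$ its lower bound identifies $Y_1$ with $Y\times[0,\infty)$, and $M_1$ with $\operatorname{gr}K\times[0,\infty)$. Lemma 3.3(ii) now gives
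$$\operatorname{gr}K\sim M_1\sim Y_1\sim Y\quad\text{over }Y.$$
We obtain bijections $\Phi_K$ satisfying (3) and (4), with $d_H(K,K')$ in place of $\nu\,d(y,y')$. The constant depends only on $n$.

*Step 3: normalization.* Let $c(K)$ be the Steiner point of $K\cap B(0,2a(K))$. It is Lipschitz in $K$. By (4), so is $w_K=\Phi_K^{-1}(c(K),0)$. Replacing $\Phi_K(w)$ by $\Phi_K(w+w_K)$ gives (18). For a family satisfying (2), take $\Phi_y=\Phi_{K(y)}$. $\square$

The constant is the same for all sets, so the theorem can be applied pointwise. Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Call a set-valued map on $\Omega$ *strongly measurable* if it is almost everywhere the $d_H$-limit of measurable maps with finitely many values. This holds for every measurable map whose values are nonempty compact convex subsets of $\mathbb R^n$.

**Theorem 4.2.** *Let $H=L_2(\Omega;\mathbb R^n)$ and*
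$$K(y)=\{v\in H:v(\omega)\in K(y,\omega)\ \text{a.e.}\},$$
*where each $K(y,\cdot)$ is strongly measurable with nonempty closed convex values. Suppose that every $K(y)$ is nonempty and that*
$$\big\|d_H(K(y,\cdot),K(y',\cdot))\big\|_{L_2}\le\nu\,d(y,y')\qquad\forall y,y'\in Y.$$
*Then $K$ has a straightening with slack space $Z=L_2(\Omega;\ell_2)$ and constant $C_n$.*

**Proof.** Put $\Phi_y(w)(\omega)=\Phi_{K(y,\omega)}(w(\omega))$. The universal map of Theorem 4.1 and its inverse are jointly continuous, so both preserve strong measurability. Since $K(y)\ne\emptyset$, (18) shows that $\Phi_y(0)$ is square integrable. The pointwise inequalities (3) and (4) then show that $w$ is square integrable exactly when $\Phi_y(w)$ is. Hence $\Phi_y$ is a bijection from $Z$ onto $K(y)\times Z$. Taking $L_2$ norms in the pointwise inequalities completes the proof. $\square$

We return to problem (1). For a function $\varphi$ on $Z$, its strong slope is
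$$|\nabla\varphi|(w)=\limsup_{w'\to w}\frac{(\varphi(w)-\varphi(w'))^+}{\|w-w'\|}.$$
For $g(u)\in K(u)$, define the residual
$$r(u)=\operatorname{dist}\big(0,\,Tu-A(u)+N_{K(u)}(g(u))\big),$$
where $N$ denotes the normal cone. It vanishes exactly at the solutions of (1).

**Theorem 4.3.** *Let $Y=H$, and let $K$ satisfy the hypotheses of Theorem 4.1 with $H=\mathbb R^n$, or those of Theorem 4.2. Let $\pi_u:Z\to K(u)$ be the first component of $\Phi_u$, and put $\varphi_u(w)=\langle Tu-A(u),\pi_u(w)\rangle$.*

(i) *For all $w\in Z$ and $x\in K(u)$,*
$$\operatorname{dist}(w,\pi_u^{-1}(x))\le C_n\|\pi_u(w)-x\|.$$

(ii) *If $g(u)=\pi_u(w)$, then*
$$C_n^{-1}r(u)\le|\nabla\varphi_u|(w)\le C_nr(u).$$
*In particular, $u$ solves (1) if and only if, for some $w\in Z$,*
$$g(u)=\pi_u(w),\qquad|\nabla\varphi_u|(w)=0.$$

(iii) *If $g$ is Lipschitz and strongly monotone with constant $\eta>C_n\nu$, then $\{u:g(u)\in K(u)\}\times Z$ is bi-Lipschitz equivalent to $Z$.*

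**Proof.** (i) Write $\Phi_u(w)=(\pi_u(w),t)$, and apply (4) to $w$ and $w'=\Phi_u^{-1}(x,t)$.

(ii) Put $x=g(u)$ and $p=Tu-A(u)$. Moreau's decomposition for the tangent and normal cones gives
$$r(u)=\sup_{x'\in K(u)\setminus\{x\}}\frac{\langle p,x-x'\rangle^+}{\|x-x'\|},$$
where the empty supremum is $0$. The upper bound follows from (3). By convexity, the supremum is unchanged if $x'$ is restricted to any neighbourhood of $x$. Lifting such points as in (i) gives the lower bound.

(iii) The map $g$ is bijective, and $g^{-1}$ is $1/\eta$-Lipschitz. By (3), $u\mapsto g^{-1}(\pi_u(w))$ is a contraction with constant $C_n\nu/\eta$. Its fixed point $u(w)$ is Lipschitz in $w$. Write $\Phi_{u(w)}(w)=(g(u(w)),t(w))$. Then $w\mapsto(u(w),t(w))$ is Lipschitz. Its inverse is $(u,t)\mapsto\Phi_u^{-1}(g(u),t)$, which is Lipschitz by (4). $\square$

**Theorem 4.4.** *The hypotheses of Theorem 4.1 are needed in the following senses.*

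(i) *The slack space cannot be finite-dimensional.*

(ii) *The family of all nonempty bounded closed convex subsets of an infinite-dimensional Hilbert space has no straightening.*

(iii) *There is a compact Lipschitz retract $X$ of $\mathbb R^2$ such that $X\times W$ is not bi-Lipschitz equivalent to a Hilbert space for any metric space $W$.*

**Proof.** (i) The family $[0,y]$, $0\le y\le1$, would make $Z$ homeomorphic to $[0,1]\times Z$. This is impossible in finite dimension.

(ii) The first component of $\Phi_K(0)$ would select a point of every such set $K$ in a Lipschitz way. No such selection exists [13].

(iii) Let $X$ be the comb consisting of $[0,1]\times\{0\}$ and the teeth
$$\{i2^{-k}\}\times[0,2^{-k}],\qquad k\ge1,\quad i\text{ odd},\quad0<i<2^k.$$
The distance between two teeth is at least the height of the shorter one. Hence the path metric $d$ of $X$ is at most four times the Euclidean metric. The space $(X,d)$ is a complete $\mathbb R$-tree, and is therefore hyperconvex [14]. Lipschitz maps into it thus extend to any larger metric space, so $X$ is a Lipschitz retract of $\mathbb R^2$.

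Suppose that $X\times W$ is bi-Lipschitz equivalent to a Hilbert space $E$. After rescaling, we obtain a $1$-Lipschitz surjection $\pi:E\to(X,d)$ and a constant $D>0$ with the following property. For all $m\in E$ and $x\in X$, some $c\in\pi^{-1}(x)$ satisfies $\|c-m\|\le D\,d(\pi(m),x)$.

Let $f$ be the horizontal coordinate of $\pi$, and let $L>0$ be its least Lipschitz constant. We use a maximal-slope argument of the kind found in [15].

For $0<h\le1/4$, every point of $X$ is within path distance $4h$ of a point of height at least $h$. The $d$-ball of radius $h$ about the latter point lies in one tooth. Hence for each $m\in E$ there is $c$ such that $\|c-m\|\le4Dh$ and $f$ is constant on $B(c,h)$.

Let $v$ be a unit vector, let $0<s\le1/4$, and take $h=s/(1+16D^2)$. Since $f(c+hv)=f(c-hv)$, the parallelogram law gives
$$\begin{aligned}|f(m+sv)-f(m-sv)|&\le L\sum_{\pm}\|(s-h)v\pm(c-m)\|\\&\le2L\sqrt{(s-h)^2+16D^2h^2}\\&=2sL\,\frac{4D}{\sqrt{1+16D^2}}.\end{aligned}$$
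Subdividing segments shows that $f$ has a Lipschitz constant smaller than $L$, a contradiction. $\square$

**Remark 4.1.** The proof gives no useful growth rate for $C_n$. The change of variables need not preserve monotonicity, so Theorem 4.3 is a reformulation and does not by itself give convergence of an algorithm. Theorem 4.4(ii) concerns Lipschitz dependence on the set. We have not decided whether $K\times\ell_2$ is bi-Lipschitz equivalent to $\ell_2$ for every single nonempty closed convex set $K\subset\ell_2$.
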